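# Minimax rates for efficiency scores on nonconvex frontiers, uniformly in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax risk of estimating efficiency scores from $n$ firms with $p$ inputs and $q$ outputs, up to constants that do not depend on $n$, $p$ or $q$. The technology is freely disposable, with returns to scale bounded away from zero, and need not be convex or differentiable. The boundary is sharp, the log input ratios and log outputs (the design) lie in a cube, and the loss is the mean absolute error of the log score. If the design has bounded average Fisher information per coordinate, the risk is of exact order
$$n^{-3/(p+q)}+n^{-1/(p+q)}/(p+q).$$
It is attained by a continuous, freely disposable frontier estimator. In comparison, already for a single-output Cobb–Douglas technology, the Free Disposal Hull (FDH) has error at least of order $n^{-1/(p+1)}$, and its linear interpolation and DEA at least of order $n^{-2/(p-1)}$. We also treat designs made of an arbitrary dependent component plus independent shocks whose density is bounded above and below on an interval. As the dimension grows, there is then a sharp threshold for $\log n/(p+q)$, equal to a Shannon capacity. Below it no estimator is uniformly consistent. Above it the risk is of order $1/(p+q)$, although the three hull estimators remain inconsistent.

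**Key words:** Nonparametric frontiers; Free disposability; Curse of dimensionality; Minimax risk; Channel capacity.

**AMS Classification:** 62G05, 62C20, 62P20

## 1 Introduction

This paper asks how many firms must be observed to estimate a nonconvex frontier with many inputs and outputs. A technology is a set $\Psi$ of feasible pairs of inputs $x\in(0,\infty)^p$ and outputs $y\in(0,\infty)^q$. It is freely disposable if raising inputs or lowering outputs preserves feasibility. The input efficiency score is
$$\theta(x,y)=\inf\{\theta>0\mid(\theta x,y)\in\Psi\}.\tag{1.1}$$

The usual estimators replace $\Psi$ in (1.1) by a hull of the observations. The FDH of Deprins, Simar and Tulkens (1984) converges at the rate $n^{-1/(p+q)}$ (Park, Simar and Weiner, 2000). For smooth convex technologies, Data Envelopment Analysis (DEA) converges at the rate $n^{-2/(p+q+1)}$ (Kneip, Park and Simar, 1998). Korostelev, Simar and Tsybakov (1995) proved the optimality of the FDH rate for monotone boundaries. All these results keep the dimension fixed.

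Jeong and Simar (2006) interpolate the FDH vertices linearly. Their LFDH estimator has the FDH rate, but its mean squared error is about four times smaller in their simulations, and they doubt that more elaborate smoothing would help in practice. How much can be gained by the best possible smoothing? Asymptotics in fixed dimension cannot settle this when the curse of dimensionality is severe, since a factor $a$ in the error is worth a factor $a^{p+q}$ in the sample size.

We answer the question in the model of Section 2, uniformly in the dimension. The answer depends on the regularity of the distribution of the firms, which does not affect the classical exponent. With bounded average Fisher information, the effective exponent is $3/(p+q)$ until $n$ reaches about $(p+q)^{(p+q)/2}$ (Theorem 4.1). With independent idiosyncratic shocks, a sample of size $C^{p+q}$ gives vanishing error as the dimension grows, and we find the critical $C$ (Theorem 4.2).

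The closest methods come from learning theory. Truncating an orthogonal expansion by a sensitivity bound and then taking signs goes back to Linial, Mansour and Nisan (1993) and Bshouty and Tamon (1996). Kunsch (2019) uses Haar expansions for monotone functions on the cube. Austin (2016), following Friedgut (1998), shows that sup-norm Lipschitz functions on suitable product spaces are close to functions of few coordinates. Bizeul and Klartag (2025) study Euclidean Lipschitz regression. These works concern product or log-concave designs. Our designs are unknown and need be neither; we handle them by expanding each level set after multiplication by the square root of the density.

Section 2 gives the model and the limitations of hull estimators. Section 3 defines the new estimator and Section 4 states the minimax results, with proofs of the upper bounds. Section 5 compares sample sizes and Section 6 concludes. The lower bounds are proved in the Appendix.

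## 2 The model and the FDH estimator

Jeong and Simar (2006) describe the frontier by a scalar function, in coordinates adapted to the ray along which efficiency is measured. We use a logarithmic version of this device, which serves all rays at once. Put $d=p+q-1$ and
$$z=\Big(\log\frac{x^{(1)}}{x^{(2)}},\dots,\log\frac{x^{(1)}}{x^{(p)}},\log y^{(1)},\dots,\log y^{(q)}\Big),\qquad u=\log x^{(1)}.$$
If $g(z)$ is the infimum of the feasible values of $u$, then $\log\theta=g(z)-u$. Fix $B\ge1$.

**Assumption 1.** $\Psi$ is freely disposable and $|g(0)|\le B$. If $(x,y)\in\Psi$ and $t\ge1$, then $(t^Bx,ty)\in\Psi$.

Let $\mathcal G$ be the class of these frontiers. If $(z,u)$ is feasible and $|z'-z|_\infty\le t$, then $(z',u+(1+B)t)$ has inputs at least $e^{Bt}x$ and outputs at most $e^ty$, so it is feasible. Thus
$$|g(z)-g(z')|\le2B|z-z'|_\infty,\qquad |g|\le3B\ \text{ on }[0,1]^d.\tag{2.1}$$
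Lipschitz constants of frontiers always refer to the sup norm. Conversely, every nondecreasing 1-Lipschitz $g$ with $|g(0)|\le1$ belongs to $\mathcal G$. Indeed, multiplying $x^{(1)}$, or all of $(x,y)$, by $e^t\ge1$ raises $u$ by $t$ and each $z_i$ by at most $t$. The other disposals only lower $z$.

We observe $n\ge2$ independent firms in $\Psi$ with a common law. Write $Z$ for the $z$-coordinate of a firm and $U=-\log\theta\ge0$, so that $u=g(Z)+U$.

**Assumption 2.** $Z$ has a density $f$ on $[0,1]^d$, and $t/B\le\Pr(U<t\mid Z)\le Bt$ for $0\le t\le1$.

The risk of an estimator $\hat\theta$ is $E|\log(\hat\theta/\theta)|$, evaluated at an independent firm $(x_0,y_0)$ with the same law. For a frontier estimator $\hat g$ it equals $E\int|\hat g-g|f$. Throughout,
$$h=n^{-1/(p+q)}.$$
The constants $c$, $C$ and those implicit in $\asymp$ never depend on $n$, $p$ or $q$.

**Proposition 2.1.** *Let $q=1$, $p\ge2$ and $\Psi=\{y\le(\prod_ix^{(i)})^{1/p}\}$. Suppose that $Z$ has a density $f\le A^d$ on $[0,1]^d$, and that $U$ is uniform on $[0,1]$ and independent of $Z$. There is $c=c(A)>0$ such that each of the following has probability at least $1/2$:*

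1. *the FDH score satisfies $\hat\theta/\theta\ge1+ch$;*
2. *the LFDH and DEA scores satisfy $\hat\theta/\theta\ge1+cn^{-2/(p-1)}$.*

In particular, all three are inconsistent when $\log n=O(p)$, even though this technology is convex.

## 3 The level-set estimator

### 3.1 Main idea

By (2.1), $\sum_i|\partial_ig|\le2B$ almost everywhere. Moving one typical coordinate therefore changes $g$ about $d$ times less than the Lipschitz bound allows. We show that, on a small cube, the level sets of $g$ are consequently close to sign sets of a fixed linear space of dimension at most $(5/4)^d$.

Let $Q$ be a cube of side $s$, with orthonormal tensor Haar basis $(e_\alpha)$ of $L^2(Q)$. In one variable, give weight $0$ to the constant and weight $j+1$ to a Haar function supported on an interval of length $2^{-j}s$. Let $|\alpha|$ be the sum of the weights of the $d$ factors of $e_\alpha$. Define
$$\mathcal E_Q(\psi)=\sum_\alpha|\alpha|\langle\psi,e_\alpha\rangle^2=\sum_{i=1}^d\sum_{j\ge0}\|\psi-E_{i,j}\psi\|^2,\tag{3.1}$$
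where $E_{i,j}$ averages coordinate $i$ over the dyadic intervals of length $2^{-j}s$.

For $0<\kappa\le1$, let $V_Q$ be the span of the $e_\alpha$ with $|\alpha|\le\kappa d$. For any $a>2$,
$$\dim V_Q\le a^{\kappa d}\sum_\alpha a^{-|\alpha|}=a^{\kappa d}\Big(1+\frac1{a-2}\Big)^d.\tag{3.2}$$
With $\kappa=1/20$ and $a=12$ this is at most $(5/4)^d$. For any $\eta>0$, it is at most $e^{\eta d}$ if $a$ is large and $\kappa$ is small enough.

Let $\mathcal N_Q$ be a $d^{-1/2}$-net of the unit sphere of $V_Q$, with at most $(3\sqrt d)^{\dim V_Q}$ elements. The candidate frontiers above a base level $b$ are
$$\mathcal L_Q(b)=\Big\{b+\frac{4Bs}{d}\sum_{l=1}^d\mathbf 1\{v_l>0\}\ \Big|\ v_1,\dots,v_d\in\mathcal N_Q\Big\}.$$

We also use the following result of Birgé (2006). Write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. Given a finite family $\mathcal F$ of densities and $k\ge1$ independent observations from any density $f_0$, one can select $\hat f_0\in\mathcal F$ so that, with an absolute constant $C$,
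$$EH^2(f_0,\hat f_0)\le C\Big\{\min_{f'\in\mathcal F}H^2(f_0,f')+\frac{\log(2|\mathcal F|)}k\Big\}.\tag{3.3}$$

### 3.2 Definition of the estimator

Take $\kappa=1/20$, $m=\max\{1,\lfloor2/(3h)\rfloor\}$ and $s=1/m\le3h$. Divide $[0,1]^d$ into $m^d$ cubes $Q$, and split the sample into halves.

**Step 1.** Let $b_Q$ be the minimum of $3B$ and the values $u_i$ of the firms of the first half with $Z_i\in Q$.

**Step 2.** With $\lambda=1/(16B^2)$, let $\hat g$ on $Q$ minimize
$$\sum_{i:\,Z_i\in Q}\big[\mathbf 1\{u_i<\varphi(Z_i)\}-\lambda\varphi(Z_i)\big]\tag{3.4}$$
over $\varphi\in\mathcal L_Q(b_Q-2Bs)$, the sum running over the second half.

**Step 3.** Let $k_Q$ be the number of all design points in $Q$. Apply (3.3) to them to select $\hat v_Q^2$ from $\{v^2\mid v\in\mathcal N_Q\}$, choosing arbitrarily if $k_Q=0$. Put $\hat f=(k_Q/n)\hat v_Q^2$ on $Q$.

**Step 4.** Choose $\tilde g\in\mathcal G$ minimizing $\int|\tilde g-\hat g|\hat f$ to within $1/n$, and set $\tilde\theta=\exp\{\tilde g(z)-u\}$.

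The last choice can be made measurably from a countable subset of $\mathcal G$ that is uniformly dense on the cube.

**Remark 1.** The estimated technology is freely disposable and has a continuous frontier. To make it envelop the data, add to it the sets $\{x\ge t^Bx_i,\ y\le ty_i\text{ for some }t\ge1\}$. These lie in $\Psi$, so the error does not increase at any point.

## 4 Minimax risk

### 4.1 Regular designs

Let $0<r\le2$ and $0\le\beta\le\infty$, and let $\mathbf e_i$ be the $i$-th unit vector.

**Assumption 3.** For $0<t\le1$,
$$\frac1d\sum_{i=1}^d\int\Big(\sqrt{f(z+t\mathbf e_i)}-\sqrt{f(z)}\Big)^2dz\le(\beta t)^r,$$
where the integral is over those $z$ for which both points lie in the cube.

This holds with $r=2$ if $\sqrt f$ is weakly differentiable inside the cube and the average Fisher information $d^{-1}\sum_i\int(\partial_if)^2/f$ is at most $4\beta^2$. It holds with $r=1$ if the total variations of $f$ in the $d$ directions average at most $\beta$. The value $\beta=0$ gives the uniform design, and $\beta=\infty$ allows any density. No independence is assumed.

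**Theorem 4.1.** *Let $R_n$ be the minimax risk under Assumptions 1–3. For all $p,q\ge1$, $n\ge2^d$ and $\beta\in[0,\infty]$,*
$$R_n\asymp h\Big\{\frac1{p+q}+\min(1,\beta h)^r\Big\},\tag{4.1}$$
*with constants depending only on $B$ and $r$. The upper bound is attained by $\tilde\theta$, which does not use $f$, $\beta$ or $r$. The lower bound holds for every $n\ge2$, even if $f$ is known.*

If $n<2^d$, then $h>1/2$ and the estimator $\hat g=0$ has risk at most $3B$. Hence:

**Corollary 4.1.** *For fixed $0<\beta<\infty$ and all $n\ge2$, $p,q\ge1$,*
$$R_n\asymp n^{-(1+r)/(p+q)}+\frac{n^{-1/(p+q)}}{p+q},$$
*with constants depending only on $B$, $r$ and $\beta$.*

### 4.2 Proof of the upper bound

Put $\pi_Q=\int_Qf$. The distance from $\psi$ to $V_Q$ is at most $\{\mathcal E_Q(\psi)/(\kappa d)\}^{1/2}$. Its distance to the sphere of radius $\|\psi\|$ in $V_Q$ is at most twice as large. So if $\|\psi\|^2=\pi_Q$, there is $v\in\mathcal N_Q$ with
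$$\|\psi-\sqrt{\pi_Q}\,v\|^2\le\frac{8\,\mathcal E_Q(\psi)}{\kappa d}+\frac{2\pi_Q}d.\tag{4.2}$$

**Lemma 4.1.** *If $F:Q\to[b,b+4Bs]$ is $2B$-Lipschitz, then, with an absolute constant $C$,*
$$\min_{\varphi\in\mathcal L_Q(b)}\int_Q|\varphi-F|f\le\frac{CBs}{\kappa d}\big\{\pi_Q+\mathcal E_Q(\sqrt f)\big\}.$$

*Proof.* For $b\le t\le b+4Bs$, let $\psi_t=\sqrt f$ where $F>t$ and $\psi_t=-\sqrt f$ elsewhere. Fix a line in direction $i$ and a dyadic interval $I$ on it. For $a,a'\in I$,
$$\int\{\psi_t(a)-\psi_t(a')\}^2dt\le8Bs\big\{\sqrt{f(a)}-\sqrt{f(a')}\big\}^2+8f(a)|F(a)-F(a')|.$$
The contribution of $I$ to (3.1) is
$$D_I(\psi)=\frac1{2|I|}\int_I\int_I\{\psi(a)-\psi(a')\}^2\,da\,da'.$$
Therefore
$$\int D_I(\psi_t)\,dt\le8Bs\,D_I(\sqrt f)+4\int_I\int_If(a)\,|\partial_iF(a')|\,da\,da'.$$
In the last term use $f(a)\le2f(a')+2\{\sqrt{f(a)}-\sqrt{f(a')}\}^2$ and $|\partial_iF|\le2B$. This gives
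$$\int D_I(\psi_t)\,dt\le40Bs\,D_I(\sqrt f)+8|I|\int_If\,|\partial_iF|.$$
Sum over $I$, integrate over the lines and sum over $i$. Since $\sum_j2^{-j}s=2s$ and $\sum_i|\partial_iF|\le2B$ almost everywhere,
$$\int\mathcal E_Q(\psi_t)\,dt\le40Bs\big\{\mathcal E_Q(\sqrt f)+\pi_Q\big\}.\tag{4.3}$$

Divide $[b,b+4Bs]$ into $d$ equal intervals. In the $l$-th, choose $t_l$ at which $\mathcal E_Q(\psi_t)$ is at most its average over that interval. The function $b+(4Bs/d)\sum_l\mathbf 1\{F>t_l\}$ is within $4Bs/d$ of $F$.

Let $v_l$ be given by (4.2) for $\psi_{t_l}$. Wherever $\mathbf 1\{v_l>0\}\ne\mathbf 1\{F>t_l\}$, we have $(\psi_{t_l}-\sqrt{\pi_Q}\,v_l)^2\ge f$. So (4.2) bounds the probability of this disagreement. Multiply by $4Bs/d$, sum over $l$ and apply (4.3). □

**Lemma 4.2.** *Let Assumptions 1–2 hold, and let $\mathcal L$ be a finite set of functions from $Q$ to $[-5B,5B]$. If $\hat\varphi$ minimizes (3.4) over $\mathcal L$ for a sample of $k$ firms, then*
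$$E\int_Q|\hat\varphi-g|f\le C(B)\Big\{\min_{\varphi\in\mathcal L}\int_Q|\varphi-g|f+\frac{\log|\mathcal L|}k\Big\}.$$

*Proof.* Put $\Delta=\varphi-g$, $L_\varphi=\int_Q|\Delta|f$ and
$$X_\varphi=\mathbf 1\{Z\in Q\}\,[\mathbf 1\{U<\Delta(Z)\}-\lambda\Delta(Z)].$$
Then $\hat\varphi$ minimizes the sample mean $\bar X_\varphi$. Since $|\Delta|\le8B$, Assumption 2 gives $2\lambda\Delta\le\Pr(U<\Delta\mid Z)\le B\Delta$ when $\Delta>0$. Hence
$$|X_\varphi|\le1,\qquad\lambda L_\varphi\le EX_\varphi\le BL_\varphi,\qquad EX_\varphi^2\le2BL_\varphi.$$
With $\tau=\lambda/(4B)$, the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ yields $Ee^{-\tau X_\varphi}\le e^{-\tau\lambda L_\varphi/2}$. By Jensen's inequality,
$$E\max_\varphi\,(\lambda L_\varphi/2-\bar X_\varphi)\le\frac{\log|\mathcal L|}{\tau k}.$$
Finally, $E\bar X_{\hat\varphi}\le B\min_\varphi L_\varphi$. □

*Proof of the upper bound in Theorem 4.1.* Denote the right side of (4.1) by $\varepsilon_n$. The expression for $D_I$ and Assumption 3 give
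$$\sum_Q\mathcal E_Q(\sqrt f)\le\sum_{j\ge0}d\,(\beta2^{-j}s)^r\le Cd(\beta s)^r.\tag{4.4}$$
The logarithms of $|\mathcal L_Q(b)|$ and $2|\mathcal N_Q|$ are at most $\ell=1+d(5/4)^d\log(3\sqrt d)\le C(3/2)^d/d$. Since $n\ge2^d$, we have $(3m/2)^d\le2h^{-d}=2nh$. Thus
$$m^d\ell/n\le Ch/d.\tag{4.5}$$

*Steps 1 and 2.* Let $U_Q$ be the smallest value of $U$ among the firms of the first half in $Q$, with $U_Q=\infty$ if there are none. By (2.1), on $Q$ the function $F=\max(g,b_Q-2Bs)$ takes values in $[b_Q-2Bs,b_Q+2Bs]$, and $0\le F-g\le\min(U_Q,6B)$. By Assumption 2,
$$\Pr(U_Q>t)\le\exp\{-\lfloor n/2\rfloor\pi_Qt/(6B^2)\},\qquad0\le t\le6B.$$
So $E\int_Q(F-g)f\le C/n$.

Condition on the first half and apply Lemmas 4.1 and 4.2. Every candidate is also within $4Bs$ of $F$, which covers the case $\beta h>1$. Summing over $Q$ and using (4.4) and (4.5),
$$E\int|\hat g-g|f\le C\varepsilon_n.\tag{4.6}$$

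*Step 3.* Let $S=\sum_Q(\sqrt{k_Q/n}-\sqrt{\pi_Q})^2$. As $k_Q$ is binomial, $ES\le m^d/n$ and $E\{\pi_Q/(k_Q+1)\}\le1/n$. Apply (3.3) conditionally on $k_Q$, and bound its approximation term by (4.2) with $\psi=\sqrt f$. Since also $H^2\le2$,
$$EH^2(f,\hat f)\le C\big\{1/d+\min(1,\beta s)^r+m^d\ell/n\big\}.\tag{4.7}$$

*Step 4.* Let $0\le w\le8B$ have oscillation at most $6Bs$ on each cube. On $Q$, split $w$ into $\inf_Qw$ and the remainder. Apply $a\le2a'+2(\sqrt a-\sqrt{a'})^2$ to the masses of the cubes for the first part, and to the densities for the second:
$$\int wf\le2\int w\hat f+16BS+12Bs\,H^2(f,\hat f).\tag{4.8}$$
The same holds with $f$ and $\hat f$ exchanged. Both $|\hat g-g|$ and $|\tilde g-g|$ are such functions $w$, and by construction
$$\int|\tilde g-g|\hat f\le2\int|\hat g-g|\hat f+1/n.$$
Using (4.8) once in each direction, and then (4.5)–(4.7), gives $E\int|\tilde g-g|f\le C\varepsilon_n$. □

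### 4.3 Idiosyncratic shocks and a sharp threshold

Fix $0<\sigma<1$ and a density $\mu$ supported on $[0,\sigma]$, with $1/A\le\mu\le A$ on that interval.

**Assumption 3a.** $Z=W+\xi$, where $W$ has an arbitrary unknown law on $[0,1-\sigma]^d$, and $\xi_1,\dots,\xi_d$ have density $\mu$ and are independent of each other and of $W$.

Let $\Gamma$ be the supremum of the mutual information $I(W_1;W_1+\xi_1)$ over the laws of $W_1$ on $[0,1-\sigma]$. This is the capacity of the scalar additive channel. For example, $\Gamma=\log(1/\sigma)$ if $\mu$ is uniform and $1/\sigma$ is an integer.

**Theorem 4.2.** *Let $R_n'$ be the minimax risk under Assumptions 1, 2 and 3a. Suppose that $d\to\infty$ and $\log n/d\to\rho\in(0,\infty)$. Then, for all large $d$,*
$$R_n'\asymp1\quad\text{if }\rho<\Gamma,\qquad\qquad R_n'\asymp\frac1{p+q}\quad\text{if }\rho>\Gamma,$$
*with constants depending on $B$, $\mu$ and $\rho$. The upper bounds are attained by estimators with values in $\mathcal G$.*

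Every such design has $f\le A^d$. By Proposition 2.1, FDH, LFDH and DEA are inconsistent in this model, with $q=1$, for every finite $\rho$.

*Proof of the upper bounds.* The estimator $\hat g=0$ covers $\rho<\Gamma$. Let $\rho>\Gamma+5\eta$ with $\eta>0$.

We first approximate the design by a finite mixture. This is the soft covering argument of Wyner (1975) and Han and Verdú (1993). By Kemperman (1974),
$$\Gamma=\inf_\nu\sup_{0\le w\le1-\sigma}\mathrm{KL}\{\mu(\cdot-w)\,\|\,\nu\},$$
the infimum being over densities on $[0,1]$. Mixing a near minimizer with the uniform density, we obtain a $\nu$ bounded away from zero for which the supremum is at most $\Gamma+\eta$. The variable $Y=\log\{\mu(\xi_1)/\nu(w+\xi_1)\}$ is bounded above and has $Ee^{-Y}\le1$. Its variance is therefore bounded uniformly in $w$.

For a vector $w$, let $f_w$ be the density of $w+\xi$, and put $\gamma=e^{(\Gamma+2\eta)d}$. By Chebyshev's inequality, restricting $f_w$ to $\{f_w\le\gamma\nu^{\otimes d}\}$ removes mass at most $C/d$. Draw $M=\lceil e^{(\Gamma+3\eta)d}\rceil$ independent copies $w_k$ of $W$. The average of the restricted densities has pointwise variance at most $\gamma\nu^{\otimes d}f/M$. By the Cauchy–Schwarz inequality, some choice of the $w_k$ satisfies
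$$\Big\|f-\frac1M\sum_kf_{w_k}\Big\|_1\le\frac Cd+\Big(\frac\gamma M\Big)^{1/2}\le\frac{C'}d.\tag{4.9}$$

Next we build a list of frontiers that does not depend on the law of $W$. Let $\zeta$ apply the quantile function of $\mu$ to each coordinate. For $g\in\mathcal G$, the function $v\mapsto g(w+\zeta(v))$ on $[0,1]^d$ is $2AB$-Lipschitz, with values in $[-3B,3B]$. Choose $\kappa$ so that (3.2) is at most $e^{\eta d}$. Apply Lemma 4.1 with $s=1$, the uniform density, $b=-3B$, and $2AB$ in place of $B$. All these functions are then within $C_1/d$ in $L^1$ of a single list $\mathcal L_0$, with $\log|\mathcal L_0|\le de^{\eta d}\log(3\sqrt d)$.

Consider all sequences $(w_k',\varphi_k)_{k\le M}$, with $w_k'$ on the grid of mesh $1/d$ in $[0,1-\sigma]^d$ and $\varphi_k\in\mathcal L_0$. For each sequence retain one $g'\in\mathcal G$, if there is one, such that
$$\|g'(w_k'+\zeta(\cdot))-\varphi_k\|_1\le C_1/d\qquad\text{for all }k.$$
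The resulting list $\mathcal L$ satisfies $\log|\mathcal L|\le M\{d\log(d+1)+\log|\mathcal L_0|\}=o(n/d)$.

Round the points in (4.9) to the grid, and choose the $\varphi_k$ that approximate the true $g$. Some $g'$ is retained for this sequence, because $g$ itself qualifies. By (2.1), $\int|g'-g|f_{w_k}\le(2C_1+4B)/d$ for every $k$. Then (4.9) gives $\int|g'-g|f\le C/d$. Lemma 4.2, with $Q=[0,1]^d$, completes the proof. □

## 5 Comparison of sample sizes

Table 1 restates Proposition 2.1 and Corollary 4.1 as the number of firms needed for a worst-case risk $\varepsilon$. Here $q=1$, $r=2$, $\beta>0$ is fixed, and $p^{-3/2}\le\varepsilon\le c$.

| Estimator | Number of firms |
|---|---|
| FDH | at least $(c/\varepsilon)^{p+1}$ |
| LFDH and DEA, even under convexity | at least $(c/\varepsilon)^{(p-1)/2}$ |
| Any estimator | at least $(c/\varepsilon)^{(p+1)/3}$ |
| Level-set estimator | at most $(C/\varepsilon)^{(p+1)/3}$ |

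Table 1: *Sample sizes under bounded average Fisher information.*

Under Assumption 3a, $e^{\rho d}$ firms suffice for any fixed $\varepsilon$ and any $\rho>\Gamma$, once $d$ is large.

## 6 Conclusion

Under Assumptions 1–3, the minimax risk is now known up to constants that do not depend on the dimension. For unrestricted designs, no smoothing improves the order $n^{-1/(p+q)}$. For regular designs the exponent improves by the factor $1+r$, until the gain in accuracy saturates at the order $p+q$. In fixed dimension the classical exponent eventually returns.

The results concern the average error over firms, and say nothing about a prescribed firm. The estimators search over very large lists and the constants have not been optimized, so no practical gain is claimed for small $p+q$. An efficient algorithm with the same risk remains to be found.

## A Appendix: Lower bounds

### A.1 Two tools

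In all the constructions, $U$ is uniform on $[0,1]$ and independent of $Z$. The first tool is a version of Assouad's lemma.

**Lemma A.1.** *Fix a design. Let $g_\omega\in\mathcal G$, for $\omega\in\{0,1\}^J$ with $J$ finite, satisfy $g_-\le g_\omega\le g_-+\delta$ for two functions $g_-$ and $\delta$. Suppose that $g_\omega=g_-+\omega_j\delta$ on disjoint sets $C_j$. If $0\le m_j\le E[\delta(1-\delta)_+;Z\in C_j]$, then every estimator has maximal risk at least*
$$\frac14\Big\{\sum_jm_j-8n\,E\delta(Z)\max_jm_j\Big\}.$$

*Proof.* Let $\omega$ be uniform. Given $Z$ and $\omega$, the law of $u$ has Kullback–Leibler divergence $\log(1+\delta)\le\delta$ from the uniform law on $[g_-,g_-+\delta+1]$. As the bits are independent,
$$\sum_jI(\omega_j;\text{sample})\le I(\omega;\text{sample})\le nE\delta.$$
Let $t_j$ be the total variation distance between the laws of the sample given $\omega_j=0$ and given $\omega_j=1$. Pinsker's inequality gives $I(\omega_j;\text{sample})\ge t_j^2/2$. So at most $8nE\delta$ indices have $t_j>1/2$.

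Take any other $j$ and $z\in C_j$. The $u$-coordinate of the new firm has density one on $[g_-+\delta,g_-+1]$ for both values of $\omega_j$. At each such point the two possible log scores differ by $\delta$, so the mean error is at least $\delta(1-t_j)/2\ge\delta/4$. Integrate over $u$ and $z$, and sum over $j$. □

The second tool is a monotone McShane extension. Suppose that $a:D\to[0,1]$, with $D\subset[0,1]^d$ nonempty, satisfies
$$a(z')-a(z)\le\max_i(z_i'-z_i)_+\qquad(z,z'\in D).\tag{A.1}$$
Then $g(z)=\sup_{z'\in D}\{a(z')-\max_i(z_i'-z_i)_+\}$ extends $a$, is nondecreasing and 1-Lipschitz, and has $|g(0)|\le1$. So $g\in\mathcal G$. The extension is increasing in $a$ and commutes with the addition of constants.

### A.2 The term $h/(p+q)$

Take any design with $f\le A^d$, and let $s=h/(4A)$. The integer parts of $u/s,(u-z_1)/s,\dots,(u-z_d)/s$ divide $(z,u)$-space into boxes of volume $s^{d+1}$. Let $N(z,u)$ be the sum of these integer parts.

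For fixed $z$, the set $\{u\mid N(z,u)=l\}$ is an interval lying in a single box. Call its length $\delta_l(z)$. Since $N(z,u+s)=N(z,u)+d+1$, we have $\sum_{l=0}^d\delta_l=s$. Choose $l\in\{0,\dots,d\}$ such that $\delta=\delta_l$ has $E\delta\ge s/(d+1)$.

Give a bit $\omega_j$ to each of the finitely many boxes with $N=l$ that meet $\{z\in[0,1]^d\}$. Declare feasible the points with $N>l$ and the boxes with $\omega_j=0$. This set is increasing in $(u,u-z_1,\dots,u-z_d)$. Its frontier $g_\omega$ is therefore nondecreasing and 1-Lipschitz, and $0\le g_\omega(0)\le s$.

Let $C_j$ be the projection of box $j$ on $z$-space. Since $\delta\le1/4$, Lemma A.1 applies with
$$m_j=\tfrac12E[\delta;Z\in C_j]\le\tfrac12A^ds^{d+1}\le\frac1{32n}.$$
The risk is at least $E\delta/16\ge h/\{64A(p+q)\}$.

With the uniform design this gives the first term of (4.1). With $W=0$ it gives the lower bound of Theorem 4.2 for $\rho>\Gamma$.

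### A.3 The term $h\min(1,\beta h)^r$

Let $m=\lceil2/h\rceil$ and $s=1/m\in[h/3,h/2]$. Choose a set $J$ of at least $m^d/d$ indices $k\in\{0,\dots,m-1\}^d$ whose coordinate sums are congruent modulo $d$. Put $C_k=sk+[0,s/2]^d$ and $l(k)=\lfloor\sum_ik_i/d\rfloor$.

Define $f_1(z)=|J|^{-1}\prod_i(4/s)\sin^2(2\pi z_i/s)$ on $\bigcup_{k\in J}C_k$, and $f_1=0$ elsewhere. This is a density, with $\|\partial_i\sqrt{f_1}\|^2=4\pi^2/s^2$. Take
$$f=1-w+wf_1,\qquad w=\min(1,\beta s)^r/40.$$
Adding a positive constant to two nonnegative numbers reduces the difference of their square roots. So each integral in Assumption 3 is at most $w\min(2,40t^2/s^2)\le(\beta t)^r$.

Set $a_\omega=(s/4)\{l(k)+\omega_k\}$ on $C_k$. We check (A.1) for $z\in C_k$ and $z'\in C_{k'}$, $k\ne k'$. Write $e=l(k')-l(k)$. If $e<0$, the left side is nonpositive. If $e\ge0$, then $\sum_i(k_i'-k_i)=de$, so some $k_i'-k_i$ is at least $\max(1,e)$. Hence
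$$\max_i(z_i'-z_i)\ge\{\max(1,e)-\tfrac12\}s\ge(e+1)s/4\ge a_\omega(z')-a_\omega(z).$$

The extensions satisfy Lemma A.1 with $\delta=s/4$ and $m_k=w\delta(1-\delta)/|J|$. Moreover $8n\delta/|J|\le2dns^{d+1}\le d2^{-d}\le1/2$. The risk is thus at least $w\delta(1-\delta)/8$. Together with A.2, this completes the proof of Theorem 4.1. □

### A.4 Below capacity

We use Shannon's random coding argument. Choose $\eta>0$ and a law for $W_1$ with $I(W_1;Z_1)>\rho+4\eta$, where $Z_1=W_1+\xi_1$. Let $W_1'$ be an independent copy of $W_1$. By the Donsker–Varadhan formula, this mutual information is the supremum of $ET(W_1,Z_1)-\log Ee^{T(W_1',Z_1)}$ over continuous functions $T$ on $[0,1]^2$. By uniform approximation there is a $K$-Lipschitz $T$, for some $K$, with
$$Ee^{T(W_1',Z_1)}=1,\qquad ET(W_1,Z_1)>\rho+4\eta.$$

Draw $M=\lceil e^{(\rho+\eta)d}\rceil$ vectors $w_k$ with independent coordinates distributed as $W_1$. Put $S_k(z)=d^{-1}\sum_iT(w_{ki},z_i)$ and $\varepsilon=\min\{1/2,\eta/(4K)\}$. Let $C_k$ be the set of $z\in[0,1]^d$ such that
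$$\Big|\frac1d\sum_iz_i-EZ_1\Big|\le\varepsilon,\qquad S_k(z)\ge\rho+3\eta,\qquad\max_{j\ne k}S_j(z)\le\rho+2\eta.$$
The point $w_k+\xi$ satisfies the first two conditions with probability tending to one. By Markov's inequality it violates the third with probability at most $Me^{-(\rho+2\eta)d}\to0$. Fix the $w_k$ so that $M^{-1}\sum_k\Pr(w_k+\xi\in C_k)\ge1/2$, and let $W$ be uniform on them.

If $z\in C_k$ and $z'\in C_j$ with $j\ne k$, then $S_k(z)-S_k(z')\ge\eta$. It follows that
$$4\varepsilon\le\frac1d\sum_i|z_i'-z_i|=\frac2d\sum_i(z_i'-z_i)_+-\frac1d\sum_i(z_i'-z_i)\le2\max_i(z_i'-z_i)_++2\varepsilon.$$
So the function equal to $\varepsilon\omega_k$ on $C_k$ satisfies (A.1). Apply Lemma A.1 with $\delta=\varepsilon$ and $m_k=\varepsilon\Pr(w_k+\xi\in C_k)/(2M)$. Since $n/M\to0$, the risk is at least $\varepsilon/16-o(1)$. This completes the proof of Theorem 4.2. □

### A.5 Proof of Proposition 2.1

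Write AM and GM for the arithmetic and geometric means of the coordinates of a vector. Then $\theta=y_0/\mathrm{GM}(x_0)$. We condition on $(x_0,y_0)$.

1. If the FDH score is at most $e^t\theta$, some firm $j$ has $a_i=\log(e^t\theta x_0^{(i)}/x_j^{(i)})\ge0$ for all $i$, and $b=\log(y_j/y_0)\ge0$. Its feasibility implies $p^{-1}\sum_ia_i+b\le t$. This simplex has volume $p^pt^{p+1}/(p+1)!\le e^pt^{p+1}$. The density of $(\log x,\log y)$ is at most $A^p$. The probability is therefore at most $n(eA)^pt^{p+1}$, which is below $1/2$ for $t=h/(2eA)$.

2. Up to a common additive constant, the logarithms of the ratios $x_j^{(i)}/x_0^{(i)}$ are $D_1=0$ and $D_{i+1}=Z_{0i}-Z_{ji}\in[-1,1]$. Since $e^a\ge1+a+a^2/4$ for $a\ge-2$,
$$\frac{\mathrm{AM}(x_j/x_0)}{\mathrm{GM}(x_j/x_0)}\ge1+\frac1{4p}\sum_i(D_i-\bar D)^2.$$
In the variables $D_2,\dots,D_p$, the quadratic form $\sum_i(D_i-\bar D)^2$ has determinant $1/p$. The set where it is at most $4pt$ thus has volume at most $(Ct)^{(p-1)/2}$. Taking $t=c(A)n^{-2/(p-1)}$, all $n$ ratios exceed $1+t$ with probability at least $1/2$.

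   When finite, both the LFDH and the DEA score satisfy $\hat\theta x_0\ge\sum_j\gamma_jx_j$ and $y_0\le\sum_j\gamma_jy_j$ for some $\gamma_j\ge0$. On the event above,
$$\hat\theta\ge\sum_j\gamma_j\,\mathrm{AM}(x_j/x_0)\ge(1+t)\frac{\sum_j\gamma_jy_j}{\mathrm{GM}(x_0)}\ge(1+t)\,\theta.\qquad\square$$
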